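# The Price of Algorithmic Modularity in Reinforcement Learning under Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common recipe for reinforcement learning from rich observations is to learn a representation of the latent state and hand it to an existing algorithm. Amortila, Foster, Jiang, Krishnamurthy and Mhammedi distinguish *algorithmic modularity*, where this recipe works for every such algorithm, from *statistical modularity*, where some method solves the problem with few samples. They ask whether the former needs stronger assumptions.

We show that it does, and we determine the gap up to a polynomial for pushforward-coverable dynamics on a latent space $\mathcal S$. Unrestricted learners pay $\mathrm{poly}(\log\log|\mathcal S|)$ in this setting. We construct a known three-step latent MDP on which every black-box reduction pays $\Omega(\sqrt{\log|\mathcal S|})$, even with an improper, randomized and recurrent representation. If the representation must come from the given decoder class, the price rises to $\Omega(\sqrt{|\mathcal S|})$. We then give a reduction that pays only $\mathrm{poly}(\log|\mathcal S|)$ and needs neither hindsight observations nor mismatch completeness.

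## 1 Introduction

Agents that act on images or text are often built in two parts. An encoder turns observations into latent states, and a reinforcement learning (RL) algorithm treats those states as if they came from the environment. This design is attractive because either part can be replaced without revisiting the other. It also asks more of the encoder than control does, since the encoder must serve algorithms that its designer has never seen.

Amortila et al. [AFJKM24] developed a general theory of this design. They proved that *pushforward coverability* of the latent dynamics, with realizable classes of latent models and decoders, suffices for sample-efficient learning. The learner in that result is not modular. Their modular learner, O2L, lifts any latent algorithm to rich observations, but needs either latent states revealed in hindsight or a *mismatch-complete* model class, which describes how incorrect decoders distort the dynamics. Their Section 5 asks whether some representation learning objective closes this gap, or whether the gap is inherent. We study this question:

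> *When a latent-dynamics problem is learnable, how much more does it cost to learn it through an arbitrary latent algorithm?*

### 1.1 Contributions

For pushforward-coverable classes, the answer lies in the dependence on the number of latent states.

| Learner | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | | $\mathrm{poly}(\log\log\lvert\mathcal S\rvert)$ [AFJKM24] |
| Reduction with any encoder | $\Omega(\sqrt{\log\lvert\mathcal S\rvert})$ (Theorem 3.1) | $\mathrm{poly}(\log\lvert\mathcal S\rvert)$ (Theorem 4.1) |
| Reduction with decoders from the class | $\Omega(\sqrt{\lvert\mathcal S\rvert})$ (Theorem 3.2) | $\mathrm{poly}(\lvert\mathcal S\rvert)$ [AFJKM24] |

The upper bounds hide polynomial factors in the other parameters. In each lower bound, those parameters are at most logarithmic in the bound itself.

**Contributions: Lower bounds (Section 3).** Our main result separates algorithmic from statistical modularity. It applies to O2L with every representation learning objective. It also applies to reductions that explore on their own and probe the latent algorithm with invented data. In particular, the dependence of [AFJKM24] on a mismatch-complete class cannot be removed for free.

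**Contributions: Upper bounds (Section 4).** Mismatch completeness can be traded for a factor polynomial in $\log|\mathcal S|$. We learn one encoder whose output is close in total variation to a latent model under every policy. The encoder is randomized and recurrent, although the latent state is a deterministic function of the current observation. Theorem 3.2 shows that leaving the decoder class is necessary.

## 2 Latent Dynamics and Black-Box Reductions

### 2.1 MDP preliminaries

We use the framework of [AFJKM24]. A *base MDP* $M$ has a finite layered state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, a finite action set $\mathcal A$, transitions $P(\cdot\mid s,a)$ and reward distributions $R(s,a)$ on $[0,1]$. Given $(s,a)$, the reward and next state are independent. Total rewards lie in $[0,1]$, and $J^\star(M)$ is the optimal value. We add dummy layers $0$ and $H+1$ with one state and no reward. Every action at layer $0$ leads to the initial distribution.

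The learner sees $x_h\sim\psi(s_h)$ in place of $s_h$, where observations lie in a countable layered set $\mathcal X$. The *emission* $\psi$ is unknown, and some *decoder* $\phi^\star$ satisfies $\phi^\star(x_h)=s_h$ almost surely. The learner knows finite classes $\mathcal M\ni M^\star$ and $\Phi\ni\phi^\star$. Policies may be randomized and history-dependent. The *risk* of a policy is $J^\star(M^\star)$ minus its expected reward.

The class $\mathcal M$ has *pushforward coverability* $C_{\rm push}$ if, for each $M\in\mathcal M$, there are distributions $\mu_h\in\Delta(\mathcal S_h)$ with
$$P(s'\mid s,a)\le C_{\rm push}\,\mu_h(s')\qquad\text{for all }s\in\mathcal S_{h-1},\ a\in\mathcal A,\ s'\in\mathcal S_h .$$

**Fact 2.1** ([AFJKM24, Theorem 3.2]). *Risk $\varepsilon$ is achievable with probability $1-\delta$ using a number of episodes polynomial in $C_{\rm push}$, $|\mathcal A|$, $H$, $\log(|\mathcal M||\Phi|)$, $1/\varepsilon$, $\log(1/\delta)$ and $\log\log|\mathcal S|$.*

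### 2.2 Framework: Observable-to-latent reductions

A *base algorithm* interacts with a base MDP for $K$ episodes, using private coins, and returns a latent policy $\hat\pi$. Its worst expected risk over $\mathcal M$ is $\mathrm{Risk}_{\rm base}(K)$.

**Definition 2.1** (Encoder). An *encoder* $E$ is a randomized procedure that outputs $\hat s_h\in\mathcal S_h$ after seeing $(x_1,a_1,r_1,\dots,x_h)$. It starts each episode with empty memory and fresh coins. We write $\pi\circ E$ for the policy that runs the latent policy $\pi$ on the states $\hat s_h$.

**Definition 2.2** (Reduction). A *reduction* knows $\mathcal M$, $\Phi$ and $K$, and has unlimited computation. It adaptively performs the following operations.

1. *Explore:* run any policy for one episode.
2. *Query:* run a fresh copy of the base algorithm on trajectories invented by the reduction.
3. *Epoch:* choose an encoder $E$, and let a fresh copy of the base algorithm interact with the environment through $E$ for $K$ episodes.

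It sees all trajectories and all policies that the base algorithm produces. It ends by selecting an epoch and returning that epoch's $\hat\pi\circ E$. A *call* is a query or an epoch. The *cost* is the number of episodes plus the number of calls. The reduction is *proper* if all its encoders belong to $\Phi$.

The requirement on the output is what makes the learner modular. Without it, the learner could ignore the base algorithm and apply Fact 2.1. O2L, with any representation learning oracle that has no hindsight access, is a reduction with $T$ calls and $T(K+1)$ episodes. Its final mixture corresponds to selecting an epoch at random.

A model class $\mathcal L$ is *mismatch-complete* if, for all $M\in\mathcal M$ and $\phi\in\Phi$, it contains the model obtained by passing the next state of $M$ through $\psi$ and then $\phi$.

**Fact 2.2** ([AFJKM24, Corollary 4.2]). *Given a mismatch-complete class $\mathcal L$, a proper reduction attains expected risk $\tilde O(\mathrm{Risk}_{\rm base}(K))+\varepsilon$ at cost polynomial in $K$, $C_{\rm push}$, $|\mathcal A|$, $H$, $\log(|\mathcal M||\Phi|)$, $1/\varepsilon$ and $\log|\mathcal L|$.*

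Their statement needs only a weaker coverability condition. They also observe that $\log|\mathcal L|$ can be taken polynomial in $H$ and $|\mathcal S|$, which gives the last entry of our table. We use Facts 2.1 and 2.2 only for comparison.

## 3 Lower Bounds: Algorithmic Modularity Is Harder than Statistical Modularity

### 3.1 Reductions with arbitrary encoders

Our main result holds even when the base MDP is known.

**Theorem 3.1** (Lower bound for all reductions). *Let $c=10^{-8}$, $q=2^n$, $2\le m\le q$ and $K=128n$. There are classes $\mathcal M$ and $\Phi$ with*
$$|\mathcal M|=1,\quad H=3,\quad C_{\rm push}\le4,\quad |\mathcal A|=O(n),\quad|\Phi|=q^2,\quad\log|\mathcal S|=\Theta(mq)$$
*for which the following holds. For every reduction that uses at most $cq$ episodes and at most $cm$ calls, there are a base algorithm and an emission decodable by $\Phi$ such that*

1. *$\mathrm{Risk}_{\rm base}(K)\le e^{-4nm}$, and*
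2. *the expected risk of the reduction is at least $1/200$.*

The theorem has three consequences.

- **The two notions of modularity differ.** Take $m=q$. Then $K$ and all the problem parameters in Fact 2.1 are $O(n)$. Yet a reduction with risk below $1/200$ has cost $\Omega(2^n)=\Omega(\sqrt{\log|\mathcal S|})$. No objective can therefore make O2L succeed whenever statistical modularity holds.
- **Mismatch completeness has an unavoidable cost.** The hard emissions come from a fixed set of size $2^{O(q^3)}$. The reduction may thus be given a mismatch-complete class with $\log|\mathcal L|=O(q^3)$, and its cost remains $\Omega((\log|\mathcal L|)^{1/3})$.
- **Pretraining costs more.** Take $m=1/c$. A reduction that first learns an encoder and then calls the base algorithm once needs $\Omega(\log|\mathcal S|)$ episodes.

**Intuition for the lower bound.** The first latent state consists of a short key and a large random array of bits. The emission overwrites a secret line of the array with a watermark determined by the key, and appends the displaced bits. Each decoder guesses the line and puts those bits back. Keys rarely repeat, so the watermark looks like noise. The base algorithm runs a goodness-of-fit test that detects the watermark, and falls back to a default policy if the test fails.

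An encoder could erase the watermark by drawing a new array. The next two layers prevent this: they spot-check the first state, so an encoder that reports feasible trajectories and earns high reward must preserve the key and most of the array. It can then remove the watermark only by locating the line. Each episode and each call reveals very little about where the line is.

**Remark 3.1** (Scope). The base algorithm is chosen together with the emission, as the requirement to serve every base algorithm permits. The theorem does not rule out lifting a particular algorithm whose code is known. The control problem in the construction is trivial, so the whole cost is due to modularity.

### 3.2 Proper reductions

The reduction in Fact 2.2 selects its representations from $\Phi$. This restriction costs a further exponential.

**Theorem 3.2** (Lower bound for proper reductions). *For all $N\ge2$ and $K\ge1$, there are classes with $|\mathcal M|=H=C_{\rm push}=1$, $|\mathcal A|=2$, $|\Phi|=N$ and $|\mathcal S|=2N^2$ for which the following holds. Every proper reduction of cost at most $N/4$ has expected risk at least $1/2$ for some emission decodable by $\Phi$ and some base algorithm with $\mathrm{Risk}_{\rm base}(K)\le N2^{-K}$.*

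Take $K=\lceil2\log_2N\rceil$. Then, up to a polynomial, proper reductions can do no better in the worst case than treat the base MDP as tabular.

## 4 Upper Bounds: Algorithmic Modularity without Mismatch Completeness

The latent space in Theorem 3.1 is doubly exponential in $n$. We now show that this is unavoidable.

**Theorem 4.1** (One encoder for all base algorithms). *There is an algorithm that uses*
$$\mathrm{poly}\big(C_{\rm push},|\mathcal A|,H,\log(|\mathcal M||\Phi|),\log|\mathcal S|,1/\varepsilon,\log(1/\delta)\big)$$
*episodes and returns $\widehat M\in\mathcal M$ and an encoder $E$ such that, with probability at least $1-\delta$:*

1. *$|J^\star(\widehat M)-J^\star(M^\star)|\le\varepsilon$.*
2. *For every latent policy $\pi$, the law of $(\hat s_h,a_h,r_h)_{h\le H}$ under $\pi\circ E$ is within total variation $\varepsilon$ of the trajectory law of $\pi$ in $\widehat M$.*

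*Consequently, for every base algorithm, one epoch with $E$ has expected risk at most $\mathrm{Risk}_{\rm base}(K)+(K+2)\varepsilon+\delta$.*

**Technical overview: From bisimulation distance to total variation.** We first learn a decoder that is accurate in a weak sense, and then smooth it.

Let $\mathcal Z_h=\mathcal M\times\mathcal S_h$. For $z=(M,s)$, write $R(z,a)$ and $P(z,a)\in\Delta(\mathcal Z_{h+1})$ for the reward and transition laws of $M$ at $(s,a)$. Following [FPP04], define pseudometrics by $d_{H+1}=0$ and
$$d_h(z,z')=\max_a\Big\{\tfrac1H\mathrm{TV}\big(R(z,a),R(z',a)\big)+W\big(P(z,a),P(z',a)\big)\Big\},\tag{1}$$
where $W$ is the 1-Wasserstein distance for $d_{h+1}$. Then $d_0\le 1$, and $d_h\le(H-h+1)/H$ for $h\ge1$. A *hypothesis* $\theta=(M,\phi)$ maps an observation $x$ to $\theta(x)=(M,\phi(x))$. The true hypothesis is $\theta^\star$.

**Lemma 4.1** (Decoding up to bisimulation distance). *With a number of episodes polynomial in $1/\zeta$ and the other parameters of Theorem 4.1, one can find $\hat\theta$ such that, with probability at least $1-\delta$,*
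$$\mathbb E^\pi\big[d_h(\hat\theta(x_h),\theta^\star(x_h))\big]\le\zeta\qquad\text{for all policies }\pi\text{ and all }0\le h\le H.$$

This alone is insufficient. In the construction of Theorem 3.2, every decoder satisfies the guarantee with $\zeta=0$. The next lemma, a form of entropic optimal transport, supplies the smoothing.

**Lemma 4.2** (Stable transport). *Let $(\mathcal Z,d)$ be a finite pseudometric space with $d\le1$. Let $p,p'\in\Delta(\mathcal Z)$, $U=\mathrm{supp}(p')$ and $\tau>0$. There is a kernel $Q:\mathcal Z\to\Delta(U)$ such that*

1. *$pQ=p'$;*
2. *$\mathbb E_{z\sim p,\,y\sim Q(z)}[d(z,y)]\le W(p,p')+\tau\log|U|$;*
3. *$\mathrm{TV}(Q(z),Q(z'))\le2d(z,z')/\tau$ for all $z,z'\in\mathcal Z$.*

**The encoder.** Write $\hat\theta=(\widehat M,\hat\phi)$, and identify $\mathcal S_h$ with $\{\widehat M\}\times\mathcal S_h$. The encoder tracks the decoded state $\tilde s_h=\hat\theta(x_h)$ and its own output $\hat s_h$, starting from $\hat s_0=\tilde s_0$. After action $a_h$, it applies Lemma 4.2 to
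$$p_h=P(\tilde s_h,a_h),\qquad p_h'=P(\hat s_h,a_h)$$
to obtain a kernel $Q_h$. On seeing $x_{h+1}$, it outputs $\hat s_{h+1}\sim Q_h(\tilde s_{h+1})$.

Properties 1 and 3 give $\hat s_{h+1}$ nearly the correct law. Property 2 keeps it close to the decoded state, at a cost proportional to $\log|\mathcal S|$.

## 5 Discussion

Under pushforward coverability, solving a task, serving every base algorithm, and serving every base algorithm with a decoder from $\Phi$ are three problems whose costs can be exponentially far apart. Several questions remain.

**Lower bounds.** Our bounds match only up to a polynomial, and the optimal exponent of $\log|\mathcal S|$ is open. It would also be useful to know how much a reduction gains by reading the code of the base algorithm.

**Upper bounds.** Our encoder resembles the stochastic recurrent encoders of practical world models [HLF+19], but we make no claim of computational efficiency. We also do not know whether its memory is necessary.

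## Appendix A: Additional Discussion of Related Work

**Reductions and their limits.** The closest work is [AFJKM24]. Its lower bounds concern classes that are not learnable at all, so they do not distinguish the two kinds of modularity. Earlier modular algorithms [FWYDY20, WYDW21] treat tabular latent spaces under clustering assumptions. Jiang [Jia24] explains why particular latent-prediction losses fail, whereas our lower bounds cover all objectives. The lower bound of [MSXLL24] concerns representations learned from action-free videos, and the separation of [GMR24] is computational. We know of no earlier separation between statistical and algorithmic modularity.

**Sources of the techniques.** Theorem 3.1 borrows the idea of an undetectable watermark or backdoor [CGZ24, GKVZ22], and the spot-checking of codewords from probabilistically checkable proofs. Its treatment of calls follows the pattern of statistical query lower bounds. Both lower bounds use the birthday argument from uniformity testing (see [Pan08]).

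Wasserstein guarantees for learned latent models appear in [GKBNB19, DNP23], and [CJNSS24] use entropic regularization to compute bisimulation metrics. The kernel in Lemma 4.2 is the Sinkhorn kernel [Cut13], and its stability is that of the exponential mechanism [MT07]. Smoothing to obtain continuity in total variation also appears in imitation learning [BJPST23].

Lemma 4.1 combines elimination by average errors [JKALS17, DKL+21], its reward-free version [CMKJA22], and pairwise tests [SJKAL19, XJ21]. It exploits the approximate low rank of pushforward-coverable transitions, which [AFJKM24] discovered. The net in Lemma D.3 uses importance sampling in the manner of [KLS25].

## Appendix B: Technical Tools

We write $\mathrm{TV}(\mathbb P,\mathbb Q)=\frac12\|\mathbb P-\mathbb Q\|_1$ and $D_{\mathsf H}^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. These satisfy $\mathrm{TV}^2\le D_{\mathsf H}^2\le2\,\mathrm{TV}$.

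**Lemma B.1** (Chain rules). *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence $X_1,X_2,\dots$, and let $\mathbb P_i$ and $\mathbb Q_i$ be the conditional laws of $X_i$ given its predecessors. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb E_{\mathbb P}\sum_i\mathrm{TV}(\mathbb P_i,\mathbb Q_i),\qquad D_{\mathsf H}^2(\mathbb P,\mathbb Q)\le7\,\mathbb E_{\mathbb P}\sum_iD_{\mathsf H}^2(\mathbb P_i,\mathbb Q_i).$$

The first inequality is the usual hybrid argument. The second is [FHQR24, Lemma D.2].

We also use Kantorovich duality: on a finite pseudometric space, $W(p,p')$ is the maximum of $\mathbb E_pf-\mathbb E_{p'}f$ over 1-Lipschitz functions $f$.

## Appendix C: Proofs for Section 3: Lower Bounds

### C.1 Proof of Theorem 3.1

**Base MDP.** Let $\mathbb F$ be the field with $q$ elements. Fix $I\subseteq\mathbb F$ with $|I|=m$, and let $G=I\times\mathbb F$. Transitions do not depend on actions.

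- The state $s_1=(\omega,y)$ is uniform, with *key* $\omega\in\{0,1\}^{2n}$ and *array* $y\in\{0,1\}^G$.
- Next, $s_2=(k,y_k,u,\langle\omega,u\rangle\bmod2)$, where $k\in G$ and $u\in\{0,1\}^{2n}$ are fresh and uniform.
- Finally, $s_3=(j,\mathsf{code}(s_2)_j)$, where $j\in[\ell]$ is fresh and uniform, and $\ell=8(4n+2)$.

Here $\mathsf{code}:\mathcal S_2\to\{0,1\}^\ell$ maps distinct states to words that differ in at least $\ell/4$ positions. It exists by the greedy construction. Indeed, a Hamming ball of radius $\ell/4$ has density at most $e^{-\ell/8}$, and $|\mathcal S_2|\le2^{4n+2}\le e^{\ell/8}$.

Let $\mathcal A=\mathcal S_3\cup\{\bot\}$. The only reward is $\mathbb 1\{a_3=s_3\}$. The policy $\pi^\star$ that plays $(\bot,\bot,s_3)$ has value $1$. Taking each $\mu_h$ uniform gives $C_{\rm push}\le4$. Call a state sequence *feasible* if it has positive probability in this MDP.

**Observations and decoders.** A *line* is a set $L=\{(t,\alpha t+\beta):t\in I\}$ with $\alpha,\beta\in\mathbb F$. There are $q^2$ lines. Write $y|_L\in\{0,1\}^I$ for the restriction of $y$ to $L$, and $y[L\leftarrow b]$ for the array with that restriction replaced by $b$.

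Layers 2 and 3 are observed directly. At layer 1, define
$$\phi_L(\omega,y',b)=(\omega,\ y'[L\leftarrow b]),\qquad\Phi=\{\phi_L: L\text{ a line}\}.$$
A *table* $Y$ assigns an array $Y_\omega\in\{0,1\}^G$ to each key. The emission for $(L,Y)$ is the deterministic map
$$\psi_{L,Y}(\omega,y)=\big(\omega,\ y[L\leftarrow Y_\omega|_L],\ y|_L\big),$$
which $\phi_L$ inverts.

**Base algorithm.** The algorithm for $(L,Y)$ plays $\bot$ for $K$ episodes. It *rejects* if any reported state sequence is infeasible. Otherwise, let $(\hat\omega^i,\hat y^i)_{i\le K}$ be the reported first states, and define
$$g(k)=\frac1K\sum_{i=1}^K\mathbb 1\{\hat y^i_k\ne(Y_{\hat\omega^i})_k\},\qquad f_L=\frac1m\sum_{k\in L}g(k),\qquad\bar f=\frac1{mq}\sum_{k\in G}g(k).$$
The algorithm *accepts* with probability $\sigma(f_L)$ and rejects otherwise. Here $\sigma(f)=\sin^2\chi(f)$, where $\chi$ equals $0$ on $[0,\frac14]$, equals $\pi/2$ on $[\frac38,1]$, and is linear in between. The algorithm returns $\pi^\star$ if it accepts, and the policy that always plays $\bot$ if it rejects.

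In the base MDP, $f_L$ is the mean of $Km$ independent fair bits. Hoeffding's inequality gives $\mathrm{Risk}_{\rm base}(K)\le e^{-Km/32}=e^{-4nm}$.

We need two facts about this test. First, $\chi$ is $4\pi$-Lipschitz and a chord is no longer than its arc, so
$$D_{\mathsf H}^2\big(\mathrm{Ber}(\sigma(f)),\mathrm{Ber}(\sigma(f'))\big)\le16\pi^2(f-f')^2.\tag{2}$$
Second, for a uniform line, the values $\alpha t+\beta$ for $t\in I$ are uniform and pairwise independent. Hence, for every fixed $g:G\to[0,1]$,
$$\mathbb E_L(f_L-\bar f)^2\le\frac1{4m}.\tag{3}$$

**Three experiments.** Fix a reduction, and append one *evaluation episode* in which its output is deployed. There are now at most $B=\lfloor cq\rfloor+1$ episodes. Since the reduction runs at least one epoch, $cq\ge1$, and so $B\le2cq$.

The *transcript* lists the coins of the reduction and its encoders, all observations, and all accept or reject decisions. It determines the evaluation reward. Draw $L$ and $Y$ independently and uniformly, and consider three experiments.

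- *Real.* Use $\psi_{L,Y}$ and the base algorithm for $(L,Y)$.
- *Intermediate.* In each episode, draw $\omega$ and $b$ uniformly, show $x_1=(\omega,Y_\omega,b)$, and generate $s_2,s_3$ from $s_1=(\omega,Y_\omega[L\leftarrow b])$. The base algorithm is unchanged.
- *Reference.* Draw $x_1$ in the same way, but generate $s_2,s_3$ from $s_1=(\omega,Y_\omega)$. The base algorithm uses $\bar f$ in place of $f_L$.

The reference experiment does not involve $L$.

**Step 1: Real versus intermediate.** Fix $L$, and draw the $B$ keys in advance. The real experiment uses $Y$ only through the restrictions $Y_\omega|_L$. The two experiments differ only in the entries of $y$ outside $L$. These are fresh uniform bits in the real experiment, and are read from $Y_\omega$ in the intermediate one.

If the keys are distinct, the entries read from $Y$ are also uniform and independent of everything else. There are $q^2$ keys. The transcript laws, averaged over $Y$, are therefore within total variation $B^2/q^2\le4c^2$.

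**Step 2: Intermediate versus reference.** Fix $Y$. Since actions do not affect observations, we may generate the three observations of an episode at once. We pad the transcript to a fixed length and apply the Hellinger chain rule, taking the expectation under the reference experiment.

Coins have the same law in both experiments. An episode can be coupled to agree unless $k\in L$, which has probability $1/q$. It thus contributes at most $2/q$. By (2), a call contributes at most $16\pi^2(f_L-\bar f)^2$. Under the reference experiment the input to the call is independent of $L$, so (3) bounds the average of this quantity over $L$ by $40/m$.

The squared Hellinger distance, averaged over $L$, is therefore at most
$$7\Big(\frac{2B}q+\frac{40\,cm}m\Big)\le308c.$$
By Jensen's inequality, the average total variation is at most $\sqrt{308c}$.

**Step 3: The reduction fails in the reference experiment.** Fix $Y$ and an encoder. The first two actions are $\bot$ in both training and evaluation, so $(s_h,\hat s_h)_{h\le3}$ has the same law in both. Write $\hat s_1=(\hat\omega,\hat y)$, and define
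$$\epsilon_1=\Pr[(\hat s_1,\hat s_2,\hat s_3)\text{ is infeasible}],\qquad\epsilon_2=\Pr[\hat s_3\ne s_3].$$
Let $\Delta$ be the fraction of positions in which $\hat y$ differs from $Y_{\hat\omega}$. We claim that
$$\mathbb E\Delta\le8(\epsilon_1+\epsilon_2).\tag{4}$$

Let $F$ be the event that $s_2$ is not a possible successor of $\hat s_1$. The indices $k$ and $u$ are independent of $(s_1,\hat s_1)$. If $\hat\omega\ne\omega$, the inner products with $u$ differ with probability $1/2$. If $\hat\omega=\omega$, then $y=Y_{\hat\omega}$, so $\hat y_k\ne y_k$ with probability $\Delta$. Thus $\mathbb E\Delta\le2\Pr[F]$.

Suppose $F$ occurs. If $\hat s_2=s_2$, the reported sequence is infeasible. If $\hat s_2\ne s_2$, then with probability at least $1/4$ over the independent index $j$, the state $s_3$ is not a possible successor of $\hat s_2$. In that case the reported sequence is infeasible or $\hat s_3\ne s_3$. Hence $\Pr[F]\le4(\epsilon_1+\epsilon_2)$, which proves (4).

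Call the encoder *accurate* if $\epsilon_2\le1/128$, and consider an epoch with an accurate encoder. Given $Y$ and the past, its $K$ episodes are i.i.d. There are two cases.

- If $\epsilon_1>1/128$, all $K$ sequences are feasible with probability at most $e^{-K/128}$.
- Otherwise, (4) gives $\mathbb E\bar f\le1/8$. Acceptance requires $\bar f>1/4$, which has probability at most $e^{-K/32}$ by Hoeffding's inequality.

In both cases the epoch is accepted with probability at most $e^{-n}\le1/q$. So, except with probability $cm/q\le c$, no epoch is both accurate and accepted. A rejected epoch has value $0$, and an accepted epoch has value $1-\epsilon_2$. The expected evaluation reward is therefore at most $1-1/128+c$.

**Conclusion.** In the real experiment, the expected risk averaged over $(L,Y)$ is at least
$$\frac1{128}-c-\sqrt{308c}-4c^2>\frac1{200}.$$
Some fixed pair $(L,Y)$ attains this bound. ∎

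### C.2 Proof of Theorem 3.2

**Construction.** The state $s=(\omega,y)$ is uniform on $[N^2]\times\{0,1\}$. Action $1$ has reward $1$, and action $0$ has reward $0$. Observations are pairs $(\omega,b)$ with $b\in\{0,1\}^N$, and the decoders are $\phi_j(\omega,b)=(\omega,b_j)$ for $j\in[N]$.

Let $i\in[N]$, and let $Y$ be a binary table with rows indexed by $[N^2]$ and columns by $[N]$. The emission for $(i,Y)$ maps $(\omega,y)$ to $(\omega,b)$, where $b$ is row $Y_\omega$ with its $i$-th entry replaced by $y$. It is inverted by $\phi_i$.

The base algorithm plays action $0$, receives states $(\hat\omega^t,\hat y^t)_{t\le K}$, and forms
$$J=\{j:\hat y^t=Y_{\hat\omega^t,j}\text{ for all }t\}.$$
It accepts and returns action $1$ if $J\subseteq\{i\}$. Otherwise it returns action $0$. In the base MDP, each $j$ belongs to $J$ with probability $2^{-K}$, so $\mathrm{Risk}_{\rm base}(K)\le N2^{-K}$.

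**Analysis.** Draw $i$ and $Y$ uniformly. Neither the emission nor the decision to accept depends on column $i$ of $Y$. As long as no key repeats, we may therefore take the fresh bit $y$ to be $Y_{\omega,i}$. This replaces each observation by $(\omega,Y_\omega)$, and changes the transcript law by at most $(N/4)^2/(2N^2)=1/32$ in total variation.

Next, change the acceptance rule to $J=\emptyset$. The resulting experiment does not involve $i$. The two rules disagree only on a call with $J=\{i\}$. There are at most $N/4$ calls, so such a call occurs with probability at most $1/4$.

In the final experiment, an epoch with $\phi_j$ always has $j\in J$ and is rejected. The expected reward of the reduction is thus at most $1/32+1/4<1/2$. Some fixed pair $(i,Y)$ attains this bound. ∎

## Appendix D: Proofs for Section 4: Upper Bounds

Throughout this appendix, $C=C_{\rm push}$ and $A=|\mathcal A|$.

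### D.1 An elimination procedure

**Lemma D.1.** *Let $\gamma\in(0,1]$ and $N=\lceil5C^2A/\gamma^2\rceil$, and fix a layer $h\le H$. There are no policies $\pi^1,\dots,\pi^N$ and functions $g^1,\dots,g^N:\mathcal S_h\to[-1,1]$ such that, for all $i$ and all $j<i$,*
$$\mathbb E^{\pi^i}[g^i(s_h)]\ge\gamma\qquad\text{and}\qquad\big|\mathbb E^{\pi^j}[g^i(s_h)]\big|\le\gamma/\sqrt{2N}.$$

**Proof.** For $h=0$, the expectations do not depend on the policy, so the claim is immediate. Suppose such sequences exist for some $h\ge1$. Let $\nu=\mu_{h-1}\otimes\mathrm{Unif}(\mathcal A)$ for the true model. On the supports of $\nu$ and $\mu_h$, define
$$\mathbf P_{s',(s,a)}=\frac{\sqrt{\nu(s,a)}\,P(s'\mid s,a)}{\sqrt{\mu_h(s')}},\qquad w_i(s,a)=\frac{\Pr^{\pi^i}[s_{h-1}=s,\ a_{h-1}=a]}{\sqrt{\nu(s,a)}}.$$
Pushforward coverability gives $\|\mathbf P\|_F^2\le C$ and $\|w_i\|^2\le CA$. Put $v_i=\mathbf Pw_i$ and $u_i=\sqrt{\mu_h}\,g^i$. Then $\|u_i\|\le1$ and $\langle v_j,u_i\rangle=\mathbb E^{\pi^j}[g^i(s_h)]$.

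Let $\lambda=\gamma^2/2$ and $\Sigma_i=\lambda I+\sum_{j<i}v_jv_j^\top$. The assumptions give $u_i^\top\Sigma_iu_i\le\gamma^2$. Cauchy–Schwarz then gives $v_i^\top\Sigma_i^{-1}v_i\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

Let $\sigma_k$ be the singular values of $\mathbf P\,[w_1\cdots w_N]$. Their sum is at most the product of the Frobenius norms of the two factors, which is at most $C\sqrt{NA}$. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$N\log2\le\sum_k\log(1+\sigma_k^2/\lambda)\le C\sqrt{2NA}/\gamma.$$
Thus $N\le2C^2A/(\gamma\log2)^2<5C^2A/\gamma^2$, a contradiction. ∎

A *test* $t$ at layer $h$ consists of an action rule $\alpha:\mathcal X_h\to\mathcal A$ and a function $g(x_h,r_h,x_{h+1})\in[-1,1]$. Its value $t(\pi)$ is the expectation of $g$ when we follow $\pi$ up to $x_h$ and then play $\alpha(x_h)$.

Given $s_h$, the observation $x_h$ is independent of the past. Hence $t(\pi)=\mathbb E^\pi[\bar g(s_h)]$ for some $\bar g:\mathcal S_h\to[-1,1]$ that does not depend on $\pi$.

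An *$\eta$-challenge* is a policy $\pi$ together with at most $2H+2$ tests whose values at $\pi$ sum to at least $\eta$.

**Lemma D.2.** *Let $\eta\in(0,1]$ and $\gamma=\eta/(2H+2)$. Take $N$ as in Lemma D.1, and put $\xi=\gamma/(3\sqrt{2N})$. Suppose we are given a family of $\eta$-challenges whose tests lie in a finite set $\mathcal T$. Using $\mathrm{poly}(C,A,H,1/\eta,\log(|\mathcal T|/\delta))$ episodes, one can flag some tests and find a set $\Psi$ of at most $(H+1)N$ policies such that, with probability at least $1-\delta$:*

1. *every challenge contains a flagged test;*
2. *every flagged test $t$ has $|t(\pi)|\ge\xi$ for some $\pi\in\Psi$.*

**Proof.** While some challenge has no flagged test, add its policy $\pi$ to $\Psi$. Estimate $t(\pi)$ to accuracy $\xi$ for every $t\in\mathcal T$, and flag the tests whose estimates have magnitude at least $2\xi$. Stop after $(H+1)N$ rounds in any case.

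To estimate all tests at layer $h$, follow $\pi$ to $x_h$, take a uniform action, and average $A\,\mathbb 1\{a_h=\alpha(x_h)\}\,g$ over fresh episodes. By Hoeffding's inequality and a union bound, $O(A^2\xi^{-2}\log(HN|\mathcal T|/\delta))$ episodes per layer and round make all estimates accurate with probability at least $1-\delta$. Property 2 follows.

In each round, the selected challenge has a test with $t(\pi)\ge\gamma$. That test was unflagged, so $|t(\pi')|\le3\xi=\gamma/\sqrt{2N}$ for every earlier $\pi'\in\Psi$. By Lemma D.1, each layer supplies this test in fewer than $N$ rounds. The loop therefore ends before the round limit, which gives property 1. ∎

In particular, a test whose value is zero under every policy is never flagged.

### D.2 Proof of Lemma 4.1

We first find a policy that visits everything reachable.

**Lemma D.3.** *For $\eta\in(0,1]$, there is a known $\kappa=1/\mathrm{poly}(C,A,H,1/\eta)$ with the following property. Using $\mathrm{poly}(C,A,H,1/\eta,\log(|\mathcal M||\Phi||\mathcal S|/\delta))$ episodes, one can find a policy $\pi_{\rm cov}$ such that, with probability at least $1-\delta$, for all $0\le h\le H$ and all $F:\mathcal X_h\to[0,1]$,*
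$$\mathbb E^{\pi_{\rm cov}}[F(x_h)]<\kappa\quad\Longrightarrow\quad\sup_\pi\mathbb E^\pi[F(x_h)]\le2\eta.$$

**Proof.** Take $N$ and $\xi$ from Lemma D.2, and set $\kappa=\xi/(2(H+1)N)$. The case $h=0$ is trivial. For $h\ge1$, averaging $F$ over the emission reduces the claim to functions $\rho:\mathcal S_h\to[0,1]$.

*A finite net.* Fix $M$, $h$ and $\rho$. Independently for $l\le n$, draw $z_l\sim\mu_h$ and then $b_l\sim\mathrm{Ber}(\rho(z_l))$. The average
$$\frac1n\sum_{l\le n}b_l\,\frac{P(z_l\mid s,a)}{\mu_h(z_l)}$$
has terms in $[0,C]$ and mean $(P\rho)(s,a)$. Take $n=\lceil8C^2\xi^{-2}\log(4|\mathcal S|A)\rceil$. By Hoeffding's inequality and a union bound, some tuple $(z_l,b_l)_{l\le n}$ has error at most $\xi/4$ at every $(s,a)$.

Assign such a tuple to each $\rho$, and keep one function for each tuple that is used. This gives a set $\mathcal R_{M,h}$ of size at most $(2|\mathcal S|)^n$. Every $\rho$ has a representative $\rho'$ in this set with $\|P\rho-P\rho'\|_\infty\le\xi/2$. When $M=M^\star$, the expectations of $\rho(s_h)$ and $\rho'(s_h)$ therefore differ by at most $\xi/2$ under every policy.

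*Challenges.* Fix a hypothesis $(M,\phi)$, a layer $h$ and $\rho'\in\mathcal R_{M,h}$. Let $V_0,\dots,V_h=\rho'$ be the optimal values in $M$ for the terminal reward $\rho'$, and let $\pi'$ be a greedy deterministic policy. If $V_0\ge\eta$, form a challenge with policy $\pi'\circ\phi$. Its tests use the action rule $\pi'\circ\phi$ and the functions
$$V_i(\phi(x_i))-V_{i+1}(\phi(x_{i+1}))\quad(0\le i<h),\qquad\text{and}\qquad\rho'(\phi(x_h)).$$
These functions sum to $V_0$ on every trajectory, so this is an $\eta$-challenge. Apply Lemma D.2 to all these challenges. Let $\pi_{\rm cov}$ be the uniform mixture over $\Psi$, or any policy if $\Psi$ is empty.

Suppose $\sup_\pi\mathbb E^\pi[\rho(s_h)]>2\eta$. The representative $\rho'$ under $M^\star$ has $V_0\ge\eta$, so it defines a challenge for $\theta^\star$. By the Bellman equation, the first $h$ tests of that challenge vanish under every policy. The last test must therefore be flagged. Hence some $\pi\in\Psi$ has $\mathbb E^\pi[\rho'(s_h)]\ge\xi$, and so $\mathbb E^\pi[\rho(s_h)]\ge\xi/2$. It follows that $\mathbb E^{\pi_{\rm cov}}[\rho(s_h)]\ge\kappa$. ∎

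**Proof of Lemma 4.1.** We allow failure probability $\delta/3$ in each of the three sampling stages below. Apply Lemma D.3 with $\eta=\zeta/2$.

For hypotheses $\theta,\theta'$, write $D_h(x)=d_h(\theta(x),\theta'(x))$. Estimate $\mathbb E^{\pi_{\rm cov}}[D_h(x_h)]$ to accuracy $\kappa/3$ for all triples $(\theta,\theta',h)$. Call a triple *far* if its estimate is at least $2\kappa/3$. Far triples have expectation at least $\kappa/3$, and all others have expectation below $\kappa$.

Fix $\theta,\theta'$, a layer $i$ and $x\in\mathcal X_i$. Let $\alpha(x)$ attain the maximum in (1) for the pair $(\theta(x),\theta'(x))$. Choose a set $B_x$ attaining the total variation term, with $B_x=\emptyset$ if $i=0$. Choose a 1-Lipschitz function $f_x$ with minimum $0$ attaining the Wasserstein term. Orient both as $\theta$ minus $\theta'$, and set
$$F_x(r,z)=\tfrac1H\mathbb 1\{r\in B_x\}+f_x(z)\in[0,1].$$
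For $\vartheta\in\{\theta,\theta'\}$, define
$$g_i^\vartheta(x,r,x')=\mathbb E_{\tilde r\sim R(\vartheta(x),\alpha(x)),\ \tilde z\sim P(\vartheta(x),\alpha(x))}\big[F_x(\tilde r,\tilde z)\big]-F_x(r,\vartheta(x')).$$
We say that the tests $\pm g_i^\vartheta$, with action rule $\alpha$, *belong to* $\vartheta$. Tests belonging to $\theta^\star$ have conditional mean zero given $x$, so they vanish under every policy.

By the choice of $F_x$ and the Lipschitz property,
$$g_i^\theta-g_i^{\theta'}=D_i(x)-\big[f_x(\theta(x'))-f_x(\theta'(x'))\big]\ge D_i(x)-D_{i+1}(x').\tag{5}$$

For each far triple $(\theta,\theta',h)$, take the policy that follows $\pi_{\rm cov}$ to layer $h$ and then plays $\alpha$. Pair it with the tests $g_i^\theta$ and $-g_i^{\theta'}$ for $h\le i\le H$. Since $D_{H+1}=0$, summing (5) shows that this is a $(\kappa/3)$-challenge. There are at most $2(H+1)|\mathcal M|^2|\Phi|^2$ tests in total.

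Apply Lemma D.2, and return any $\hat\theta$ to which no flagged test belongs. Such a hypothesis exists, since $\theta^\star$ is one. If $(\hat\theta,\theta^\star,h)$ were far, its challenge would contain a flagged test belonging to $\hat\theta$ or $\theta^\star$, which is impossible. Hence
$$\mathbb E^{\pi_{\rm cov}}\big[d_h(\hat\theta(x_h),\theta^\star(x_h))\big]<\kappa$$
for every $h$, and Lemma D.3 gives the claim. ∎

### D.3 Proof of Lemma 4.2

For $u\in\mathbb R^U$, define
$$\Lambda(u)=\sum_{y\in U}p'(y)u(y)-\tau\sum_zp(z)\log\sum_{y\in U}e^{(u(y)-d(z,y))/\tau}.$$
Adding a constant to $u$ does not change $\Lambda$. When $\max u=0$, we have $\Lambda(u)\le1+\sum_yp'(y)u(y)$, which tends to $-\infty$ as $\|u\|\to\infty$. So $\Lambda$ has a maximizer $u$. Set
$$Q(y\mid z)\propto e^{(u(y)-d(z,y))/\tau}.$$
The condition $\nabla\Lambda(u)=0$ is exactly $pQ=p'$, which is property 1.

Among distributions on $U$, the Gibbs distribution $Q(z)$ minimizes the expectation of $d(z,y)-u(y)$ minus $\tau$ times the entropy. Comparing it with a point mass at $y'\in U$ gives
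$$\mathbb E_{y\sim Q(z)}[d(z,y)-u(y)]\le d(z,y')-u(y')+\tau\log|U|.$$
Average over an optimal coupling $(z,y')$ of $p$ and $p'$. The terms involving $u$ cancel by property 1, which proves property 2.

Replacing $z$ by $z'$ changes each weight, and the normalizing constant, by a factor of at most $e^{d(z,z')/\tau}$. Thus $Q(y\mid z)\ge e^{-2d(z,z')/\tau}Q(y\mid z')$ for all $y$. This gives
$$\mathrm{TV}(Q(z),Q(z'))\le1-e^{-2d(z,z')/\tau}\le 2d(z,z')/\tau.\qquad∎$$

### D.4 Proof of Theorem 4.1

Assume $\varepsilon\le1$, and set
$$\tau=\frac{\varepsilon}{2H^3\log(e|\mathcal S|)},\qquad\zeta=\frac{\varepsilon\tau}{22H^3}.$$
Obtain $\hat\theta$ from Lemma 4.1, and condition on its guarantee. Let $E$ be the encoder of Section 4. Write $z_h=\theta^\star(x_h)$ and $D_h=d_h(z_h,\tilde s_h)$.

**Optimal values.** Backward induction using (1) shows that the optimal value function on $\mathcal Z_h$ is $H$-Lipschitz for $d_h$. Hence $|J^\star(\widehat M)-J^\star(M^\star)|\le HD_0\le H\zeta\le\varepsilon$.

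**Transitions.** Fix a latent policy $\pi$. Since $\pi\circ E$ is a policy on observations, $\mathbb ED_h\le\zeta$ for all $h$. Let $\mathcal F_h$ contain everything up to and including $a_h$. For $0\le h<H$, let $\tilde p_h$ be the conditional law of $\tilde s_{h+1}$ given $\mathcal F_h$.

The pair $(\tilde s_{h+1},z_{h+1})$ couples $\tilde p_h$ with $P(z_h,a_h)$. The triangle inequality and (1) therefore give
$$W(\tilde p_h,p_h)\le\mathbb E[D_{h+1}\mid\mathcal F_h]+D_h,\qquad\text{so}\qquad\mathbb E\,W(\tilde p_h,p_h)\le2\zeta.\tag{6}$$
The kernel $Q_h$ is determined by $\mathcal F_h$, so the conditional law of $\hat s_{h+1}$ is $\tilde p_hQ_h$. By properties 1 and 3 of Lemma 4.2,
$$\mathbb E\,\mathrm{TV}\big(\tilde p_hQ_h,\ P(\hat s_h,a_h)\big)=\mathbb E\,\mathrm{TV}(\tilde p_hQ_h,p_hQ_h)\le4\zeta/\tau.\tag{7}$$

**Rewards.** Let $e_h=\mathbb E\,d_h(\tilde s_h,\hat s_h)$, so that $e_0=0$. By property 3 and the bound $d_{h+1}\le1$, the function $z\mapsto\mathbb E_{y\sim Q_h(z)}[d_{h+1}(z,y)]$ is Lipschitz with constant $1+2/\tau\le3/\tau$. Combining this with (6), property 2 and (1) gives
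$$e_{h+1}\le\mathbb E\,W(p_h,p_h')+\tau\log|\mathcal S|+\frac{6\zeta}\tau\le e_h+\tau\log|\mathcal S|+\frac{6\zeta}\tau.$$
Using (1) and the triangle inequality once more,
$$\mathbb E\,\mathrm{TV}\big(R(z_h,a_h),R(\hat s_h,a_h)\big)\le H(\zeta+e_h)\le H\zeta+H^2\Big(\tau\log|\mathcal S|+\frac{6\zeta}\tau\Big).\tag{8}$$

**Trajectories.** Given $\mathcal F_h$, the variables $r_h$ and $\hat s_{h+1}$ are independent. The sum of (7) and (8) thus bounds the expected total variation between their joint conditional law and the law prescribed by $\widehat M$ at $(\hat s_h,a_h)$. By convexity, the bound persists when we condition only on the reported history. Actions have the same conditional law in both processes. There are $H$ nontrivial transitions and $H$ rewards, so Lemma B.1 bounds the total variation between the trajectory laws by
$$\frac{4H\zeta}\tau+H^2\zeta+H^3\Big(\tau\log|\mathcal S|+\frac{6\zeta}\tau\Big)\le H^3\Big(\tau\log|\mathcal S|+\frac{11\zeta}\tau\Big)\le\varepsilon.$$

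**The reduction.** Run any base algorithm through $E$ for $K$ episodes. By Lemma B.1, the law of its output $\hat\pi$ is within total variation $K\varepsilon$ of its law in $\widehat M$. The expected risk of $\hat\pi$ in $\widehat M$ is therefore at most $\mathrm{Risk}_{\rm base}(K)+K\varepsilon$.

Deploying $\hat\pi\circ E$ changes its value by at most $\varepsilon$, and the optimal values differ by at most $\varepsilon$. The failure event of Lemma 4.1 contributes at most $\delta$. The expected risk is thus at most $\mathrm{Risk}_{\rm base}(K)+(K+2)\varepsilon+\delta$. ∎
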